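\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}
\newtheorem{exa}[theo]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}:}

\begin{document}

\centerline{\Large\bf Limit Laws for Maxima of Half-Skew Normal Triangular Arrays}
\vskip 0.6cm
\centerline{Claude. Autonomous unpublished manuscript}
\vskip 0.8cm

{\bf Abstract:} Write the components of a Gaussian triangular array of fixed dimension as linear forms in independent normal variables, and replace any occurrences of these variables by their absolute values. With no restriction on the coefficients or on the number of variables, we determine all limit laws with non-degenerate margins of the linearly normalized maxima. The logistic law is among them. In a bivariate limit with dependent Gumbel margins, both asymmetry weights must be powers of $1/2$. This restriction disappears if a component may contain a variable together with its absolute value. For this larger class of arrays, assumed to have continuous margins, we give a necessary and sufficient condition for convergence to a law with Gumbel margins, and we find all such limits.

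\medskip
{\it Key words and phrases:} triangular arrays; half-skew normal distribution; H\"usler-Reiss distribution; asymmetric logistic distribution; Hellinger transform; exponential tilting.

\section{Introduction}

Let $X,Y$ be independent $N(0,1)$ variables with distribution function (df) $\Phi$ and density $\varphi$. H\"usler and Reiss \cite{HR} proved that the normalized componentwise maxima of $n$ independent copies of $(X,\rho_nX+\sqrt{1-\rho_n^2}\,Y)$ have the limiting df
\[
H_\lambda(x,y)=\exp\Bigl(-e^{-x}\Phi\Bigl(\lambda+\frac{y-x}{2\lambda}\Bigr)-e^{-y}\Phi\Bigl(\lambda+\frac{x-y}{2\lambda}\Bigr)\Bigr)
\]
whenever $(1-\rho_n)\ln n\to\lambda^2$. If $\lambda=0$ and $\lambda=\infty$ are included, no other limit can occur, see \cite{KSH}. Hashorva and Ling \cite{HL} replaced $X$ by $|X|$. Doing so in both components leaves the limit unchanged. For the \emph{half-skew} vector $(X,\rho_n|X|+\sqrt{1-\rho_n^2}\,Y)$ they obtained instead
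\begin{equation}\label{HL}
H_\lambda(x,y+\ln2)\,\Lambda(y+\ln2),\qquad \Lambda(x)=\exp(-e^{-x}),
\end{equation}
and they extended this to elliptical vectors whose radius is in the Gumbel max-domain of attraction.

Under \eqref{HL}, one half of the large values of the second component is tied to the first component and the other half is free. This is the case $a=1$, $b=1/2$ of a standard way of making a max-stable df $G$ asymmetric \cite{Tawn,Kh}, namely
\begin{equation}\label{Gab}
G_{a,b}(x,y)=G(x-\ln a,\,y-\ln b)\,\Lambda(x)^{1-a}\Lambda(y)^{1-b},\qquad a,b\in(0,1].
\end{equation}
Can absolute values produce other weights, such as $1/3$ or $3/4$? More generally, which limit laws arise if we may use as many absolute values as we like?

Specifically, fix $d$, let $\xi_1,\xi_2,\ldots$ be independent $N(0,1)$ variables, and let the $n$th row of the array consist of $n$ independent copies of the vector with components
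\begin{equation}\label{model}
Z_{ni}=\sum_{k=1}^{m_n}\bigl(\gamma_{nik}\,\xi_k+\delta_{nik}\,|\xi_k|\bigr),\qquad i\le d.
\end{equation}
The integers $m_n$ and the real coefficients are arbitrary, except that each $Z_{ni}$ is always assumed to have a continuous df. We call \eqref{model} a \emph{two-piece array}. It is \emph{half-skew} if $\gamma_{nik}\delta_{nik}=0$ for all indices, so that each component uses either $\xi_k$ or $|\xi_k|$. In that case continuity only excludes $Z_{ni}=0$. It is \emph{skew} if $\gamma_{nik}\delta_{njk}=0$ for all indices, so that all components make the same choice. Skew arrays consist of the canonical fundamental skew-normal vectors of \cite{AG}. A \emph{limit law} of an array is a weak limit, with non-degenerate margins, of its componentwise row maxima under increasing affine normalizations of the components.

The known results for skewed arrays concern one or two skewing variables. Besides \cite{HL}, Beranger et al.\ \cite{BPXS} derived a skewed H\"usler-Reiss law from extended skew-normal arrays with one latent variable, under rate conditions on the correlations and the slant; see \cite{ZSB} for a related spatial model. Bibinger \cite{Bi} treated univariate maxima of sums and differences of two half-normal variables. Closest to our method is the work of Engelke and Kabluchko \cite{EK}, who used exponential tilting for maxima of independent copies of a fixed L\'evy process. In \eqref{model} the summands have different laws which change with $n$, and a few of them may dominate, so our estimates have to be uniform in all coefficients.

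Our main result, Theorem \ref{T2}, lists all limit laws of half-skew arrays and of skew arrays. The list is large, and contains the logistic law. Yet the weights in \eqref{Gab} can only be $1,1/2,1/4,\ldots$, however fast $m_n$ grows (Corollary \ref{C1}; there $G$ has no spectral mass on the axes, which makes the weights unique). Theorem \ref{T3} lists the limit laws with Gumbel margins of two-piece arrays, and there all weights occur. Both theorems rest on Theorem \ref{T1}, which replaces the H\"usler-Reiss condition by a necessary and sufficient condition for \eqref{model}. We do not treat non-normal radii, nor the limits of general two-piece arrays with non-Gumbel margins.

Section \ref{sec2} contains the results and Section \ref{sec3} two examples. The theorems are proved in Section \ref{sec4}, and the lemmas used there in the Appendix.

\section{Main Results}\label{sec2}

Let $\MM$ be the set of max-stable dfs on $\R^d$ with margins $\Lambda$. It is compact and metrizable under weak convergence. By \cite{dH} its elements are the dfs
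\[
H(x)=H[p_1,\ldots,p_d](x)=\exp\Bigl(-\int\max_{i\le d}e^{-x_i}p_i\Bigr),
\]
where $p_1,\ldots,p_d$ are probability densities on a common measure space. On the simplex $\Delta=\{\alpha\in[0,1]^d:\sum_i\alpha_i=1\}$ define the Hellinger transform
\[
\wh H(\alpha)=\int\prod_{i\le d}p_i^{\alpha_i},\qquad 0^0=1.
\]
Each of $H$ and $\wh H$ determines the spectral measure of $H$ and depends continuously on it; for $\wh H$ this is a basic fact about statistical experiments \cite{LC}. Hence weak convergence in $\MM$ is equivalent to pointwise convergence of the transforms. Components $i$ and $j$ are dependent if and only if $\int\sqrt{p_ip_j}>0$.

We put $H[p_1,\ldots,p_d]*H[p_1',\ldots,p_d']=H[p_1\otimes p_1',\ldots,p_d\otimes p_d']$. This is the multiplication of $D$-norms of Falk \cite{Fa}. It multiplies the transforms, and since $0\le\wh H\le1$, infinite products always converge.

\subsection{Convergence of the maxima}

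For $\theta>0$ consider the probability measure with density $e^{\theta Z_{ni}}/\E e^{\theta Z_{ni}}$. Its relative entropy increases continuously from $0$. It tends to $\infty$, because the measure concentrates near the upper endpoint of $Z_{ni}$, which is not an atom. So there is a unique $\theta_{ni}>0$ such that
\[
L_{ni}=\theta_{ni}Z_{ni}-\ln\E e^{\theta_{ni}Z_{ni}}\quad\text{satisfies}\quad \E\bigl(L_{ni}e^{L_{ni}}\bigr)=\ln n .
\]
Define
\[
\sigma_{ni}^2=\E\bigl((L_{ni}-\ln n)^2e^{L_{ni}}\bigr),\qquad
\psi_n(\alpha)=\E\exp\Bigl(\sum_{i\le d}\alpha_iL_{ni}\Bigr),\qquad
Y_{ni}=L_{ni}-\ln\frac{n}{\sqrt{2\pi}\,(1+\sigma_{ni})}.
\]

\begin{theo}\label{T1}
A two-piece array has a limit law $H$ with margins $\Lambda$ if and only if $\sigma_{ni}\to\infty$ for each $i$ and $\psi_n$ converges pointwise on $\Delta$. In that case $H\in\MM$, $\wh H=\lim_n\psi_n$, and $\pk{Y_n\le x}^n\to H(x)$ for all $x\in\R^d$.
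\end{theo}

\begin{remark}\rm
For a standard Gaussian array with correlations $\rho_{nij}$ we have $\theta_{ni}=\sigma_{ni}=\sqrt{2\ln n}$ and $-\ln\psi_n(\alpha)=\sum_{i,j}\alpha_i\alpha_j(1-\rho_{nij})\ln n$. The criterion is then the H\"usler-Reiss condition.
\end{remark}

\subsection{The limit laws}

We need four kinds of dfs. Below, each of $g_i,g_{ik}$ is one of the functions $x$ and $|x|$.
\begin{itemize}
\item A \emph{cube law} is $H[p_1,\ldots,p_d]$ with $p_i$ uniform on a face $F_i$ of $\{-1,1\}^\ell$, $0\le\ell<\infty$. A face is obtained by fixing some, possibly none, of the coordinates.
\item A \emph{normal factor} is $H[p_1,\ldots,p_d]$ with $p_i(x)\propto e^{c_ig_i(x)}\varphi(x)$ on $\R$, where $c_i\in\R$.
\item An \emph{exponential factor} is $H[p_1,\ldots,p_d]$ with $p_i(x)=c_ie^{-c_ix}$ on $(0,\infty)$, where $c_i>0$.
\item A \emph{boundary law} is a df
\begin{equation}\label{bdry}
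\exp\Bigl(-\int_{(0,\infty)^r}\pk{V-As\not\le x}\,ds\Bigr),\qquad V_i=\sum_{k=1}^\infty c_{ik}\bigl(g_{ik}(\xi_k)-\E g_{ik}(\xi_k)\bigr),
\end{equation}
where $1\le r<\infty$, $A$ is a $d\times r$ matrix with positive entries, and $\sum_{i,k}c_{ik}^2<\infty$.
\end{itemize}
A normal factor or a boundary law is \emph{pure} if $g_i$, respectively $g_{ik}$, does not depend on $i$.

\begin{theo}\label{T2}
$a)$ A df is a limit law of a half-skew array if and only if, after a change of location and scale in each component, its components split into independent blocks each of which has either a boundary law or a df
\begin{equation}\label{prod}
H_{\rm cube}*H_1*H_2*\cdots .
\end{equation}
Here $H_{\rm cube}$ is a cube law, every $H_k$ is a normal or an exponential factor, and $\prod_{k\ge1}\wh H_k>0$ everywhere.

$b)$ The same holds for skew arrays, with $H_{\rm cube}$ omitted and with all normal factors and boundary laws pure.
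\end{theo}

\begin{remark}\rm
$a)$ The H\"usler-Reiss laws with finite parameters are the finite products of normal factors with all $g_i(x)=x$. One further factor with all $g_i(x)=|x|$ gives the skewed Brown-Resnick laws of \cite{ZSB}. The df \eqref{HL} is $H_{\rm cube}*H_\lambda$ with $F_1=\{1\}$ and $F_2=\{-1,1\}$.

$b)$ The margins of \eqref{bdry} are $\exp(-{\rm const}\cdot\E((V_i-x)^+)^r)$, so they are never Gumbel. The simplest case comes from $Z_n=-|\xi_1|+\xi_2/n$.
\end{remark}

Every bivariate $H\in\MM$ with dependent components can be written in exactly one way as $G_{a,b}$ with $G$ having no spectral mass on the axes, that is, with $G=H[p_1,p_2]$ for equivalent $p_1,p_2$.

\begin{korr}\label{C1}
Let $G\in\MM$ be bivariate with no spectral mass on the axes, and let $a,b\in(0,1]$. Then $G_{a,b}$ is a limit law of a half-skew array if and only if $G$ is one and
\[
a,b\in\{1,\tfrac12,\tfrac14,\tfrac18,\ldots\}.
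\]
It is a limit law of a skew array if and only if $G$ is one and $a=b=1$.
\end{korr}

We turn to two-piece arrays. A \emph{coin} is $H[p_1,\ldots,p_d]$ with arbitrary $p_i$ on a two-point set. A \emph{two-piece factor} is $H[p_1,\ldots,p_d]$ with
\[
p_i(x)\propto\exp(u_ix^++v_ix^--\eta x^2),\qquad x\in\R,\quad x^\pm=\max(\pm x,0),
\]
where $\eta\in\{0,1/2\}$ and $u_i,v_i\in[-\infty,\infty)$ are such that the integrals are positive and finite. The value $-\infty$ removes the corresponding half-line. We call $H\in\MM$ \emph{divisible} if $\wh H^{\,r}$ is the transform of an element of $\MM$ for every $r>0$.

\begin{theo}\label{T3}
$a)$ A df with margins $\Lambda$ is a limit law of a two-piece array if and only if it equals $H_0*H_1*H_2*\cdots$, where $H_0$ is divisible and each $H_k$, $k\ge1$, is a coin or a two-piece factor.

$b)$ For such a limit law $H[p_1,\ldots,p_d]$, pairwise dependence implies joint tail dependence: if $\int\min(p_i,p_j)>0$ for all $i,j$ in a set $J$, then $\int\min_{i\in J}p_i>0$.
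\end{theo}

\begin{remark}\rm
$a)$ The df $G_{a,b}$ is the product of $G$ and two coins, with success probabilities $(a,1)$ and $(1,b)$. So two-piece arrays produce all weights.

$b)$ Let $p_i=e^{X(\tau_i)}$, $\tau_i\ge0$, for a L\'evy process $X$ with $\E e^{X(1)}=1$. Replacing $\tau_i$ by $r\tau_i$ turns $\wh H$ into $\wh H^{\,r}$. Hence the finite-dimensional dfs of the corresponding L\'evy-Brown-Resnick process \cite{EK} are limit laws of two-piece arrays, whatever the jumps of $X$.

$c)$ Divisible laws correspond to the infinitely divisible experiments of Le Cam \cite{LC}. The splitting of a product into individual factors and a divisible remainder is in the spirit of Khintchine's factorization theorem.
\end{remark}

\section{Examples}\label{sec3}

\begin{exa}\rm (Logistic law)
Let $\beta\in(0,1)$ and $N=\lceil\sqrt{\ln n}\,\rceil$. With independent $N(0,1)$ variables $\xi_{jk}$ consider the skew array
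\[
Z_{ni}=\sum_{k\le N}\frac{\beta}{k}\,|\xi_{ik}|-\sum_{j\le d}\sum_{k\le N}|\xi_{jk}|,\qquad i\le d .
\]
By symmetry $\theta_{ni}=\theta_n$. Tilting by $e^{-c|\xi_1|}$, $c>0$, has relative entropy $\ln(1+c)+O(1)$, so $\ln\theta_n\sim\sqrt{\ln n}/d$. As $c\to\infty$, the tilted variance of $c|\xi_1|$ tends to $1$ and $\E e^{-c|\xi_1|}=\sqrt{2/\pi}\,c^{-1}(1+O(c^{-2}))$. Therefore $\sigma_{ni}^2\sim dN$, and the product formula for the Gamma function gives
\[
\psi_n(\alpha)=\bigl(1+O(N\theta_n^{-2})\bigr)\prod_{j\le d}\prod_{k\le N}\frac{(1-\beta/k)^{\alpha_j}}{1-\beta\alpha_j/k}\ \to\ \frac{\prod_{j\le d}\Gamma(1-\beta\alpha_j)}{\Gamma(1-\beta)} .
\]
This is the transform for $p_i=E_i^{-\beta}/\Gamma(1-\beta)$ with independent unit exponential $E_i$. Thus the limit law is the logistic df $\exp(-(\sum_ie^{-x_i/\beta})^\beta)$. By Corollary \ref{C1}, the bivariate asymmetric logistic df of \cite{Tawn} with positive weights is a half-skew limit exactly when both weights are powers of $1/2$.
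\end{exa}

\begin{exa}\rm (Dependence graphs)
Join $i$ and $j$ if they are dependent under a limit law with margins $\Lambda$. For skew arrays this graph is a disjoint union of cliques. For half-skew arrays every graph occurs. It suffices to take a connected graph $\mathcal G$ which is not complete. Write its complement as a union of complete bipartite graphs with sides $(A_k,B_k)$, $k\le\ell$, and put
\[
Z_{ni}=\sum_{k:\,i\in A_k}\xi_k-\sum_{k:\,i\in B_k}\xi_k+\sum_{k:\,i\notin A_k\cup B_k}|\xi_k| .
\]
Here $\ell\theta_{ni}^2/2=\ln n+O(1)$, so $\theta_{ni}-\theta_{nj}\to0$. By Theorem \ref{T1} and case (A) of Lemma \ref{L2}, the limit is a cube law in which $F_i$ meets $F_j$ exactly when $ij$ is an edge of $\mathcal G$. This representation of graphs by faces is known, see \cite{JM}.

Conversely, in the proof of Theorem \ref{T2} each coordinate of the cube comes from a different variable $\xi_k$ that appears inside an absolute value. Two faces are disjoint exactly when they fix some coordinate at opposite values. So the least number of such variables needed for $\mathcal G$ equals the least number of complete bipartite graphs whose union is the complement of $\mathcal G$.
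\end{exa}

\section{Proofs}\label{sec4}

We begin with notation and four lemmas, which are proved in the Appendix. Positive constants $c_0,C$ may change from line to line. For $t=(u,v)\in\R^2$ put
\[
w=\max(u,v),\qquad f_t(x)=ux^++vx^-,\qquad \kappa(t)=\ln\E e^{f_t(\xi_1)},\qquad q_t=e^{f_t-\kappa(t)}\varphi .
\]
The terms allowed in a half-skew array are the $f_t$ with $|u|=|v|$. Let $Q_t$ be the law with density $q_t$, let $\E_t$ be its expectation, and let $s(t)^2$ be the variance of $f_t$ under $Q_t$. Further set
\[
D(t,t')=-\ln\int\sqrt{q_tq_{t'}}=\frac{\kappa(t)+\kappa(t')}2-\kappa\Bigl(\frac{t+t'}2\Bigr),\qquad h(t,t')=\|\sqrt{q_t}-\sqrt{q_{t'}}\|_2\le\sqrt{2D(t,t')} .
\]

\begin{lem}\label{L1}
The following hold uniformly in $t,t'\in\R^2$.

$a)$ $s(t)^2=(w^+)^2+O(1)$. If $|u|=|v|$, then $s(t)^2\ge c_0\min(w^2,1)$.

$b)$ $|\E_te^{\ii\tau f_t}|\le\exp(-c_0s(t)^2\min(\tau^2,1))$ for all $\tau\in\R$.

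$c)$ $\E_te^{\ii\tau(f_t-\E_tf_t)}=\exp(-s(t)^2\tau^2/2+O(s(t)^2|\tau|^3))$ for $|\tau|\le c_0$.

$d)$ For each $\eps>0$ there is $C_\eps$ with $s(t')^2\le(1+\eps)s(t)^2+C_\eps D(t,t')$.
\end{lem}

\begin{lem}\label{L2}
$a)$ Let $t_{ni}\in\R^2$, $i\le d$, with larger entries $w_{ni}$. Suppose that $D(t_{ni},t_{nj})$ is bounded for the edges $ij$ of a connected graph on $\{1,\ldots,d\}$. Then along a subsequence $H[q_{t_{n1}},\ldots,q_{t_{nd}}]$ converges and one of three cases occurs.
\begin{itemize}
\item[\rm(A)] $w_{n1}\to\infty$, $w_{ni}-w_{n1}\to z_i\in\R$ and $Q_{t_{ni}}(0,\infty)\to\omega_i$. The limit is the product of the coin with success probabilities $\omega_i$ and the normal factor with $p_i(x)=\varphi(x-z_i)$.
\item[\rm(B)] All $w_{ni}$ are bounded and $t_{ni}\to t_i\in[-\infty,\infty)^2$. The limit has $p_i\propto e^{f_{t_i}}\varphi$.
\item[\rm(C)] $w_{n1}\to-\infty$ and $t_{ni}/|w_{n1}|\to t_i\in[-\infty,0)^2\setminus\{(-\infty,-\infty)\}$. The limit has $p_i\propto e^{f_{t_i}}$.
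\end{itemize}
$b)$ If $|u|=|v|$, $|u'|=|v'|$ and $h(t,t')\le c_0$, then $\E_t|q_{t'}/q_t-1|^3\le Ch(t,t')^3$.
\end{lem}

For $\bt=(t_1,\ldots,t_m)$ extend $\kappa$ and $D$ by summing over $k$. Put $L_\bt=\sum_kf_{t_k}(\xi_k)-\kappa(\bt)$ and $dQ_\bt=e^{L_\bt}d\mathbb P$. Let $K(\bt)$ and $\sigma(\bt)^2=\sum_ks(t_k)^2$ be the mean and the variance of $L_\bt$ under $Q_\bt$. By Lemma \ref{L1} $d)$,
\begin{equation}\label{var}
\sigma(\bt')^2\le(1+\eps)\sigma(\bt)^2+C_\eps D(\bt,\bt').
\end{equation}
The next lemma is a uniform estimate of Bahadur-Rao type \cite{BR}, proved by smoothing as in \cite{St}.

\begin{lem}\label{L3}
For all $m,\bt,y$ we have $e^y\pk{L_\bt>y}\le C/(1+\sigma(\bt))$. Along any sequence with $\sigma=\sigma(\bt)\to\infty$, the $Q_\bt$-law of $(L_\bt-K(\bt))/\sigma$ tends to $N(0,1)$, and
\[
\sup_{y\in\R}\bigl|\sigma e^y\,\pk{L_\bt>y}-\varphi\bigl((y-K(\bt))/\sigma\bigr)\bigr|\to0 .
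\]
\end{lem}

The last lemma is a Cram\'er-Wold device on the Gumbel scale. Its proof uses the moment argument familiar from support theorems for the Radon transform; see \cite{BL} for related results on infinite measures.

\begin{lem}\label{L4}
Let $Y_n$ be random vectors in $\R^d$ and $H\in\MM$. If $n\pk{\ip\alpha{Y_n}>x}\to\wh H(\alpha)e^{-x}$ for all $\alpha\in\Delta$ and $x\in\R$, then $\pk{Y_n\le x}^n\to H(x)$ for all $x\in\R^d$. The same holds along subsequences.
\end{lem}

\proofof{Theorem \ref{T1}} Define $\bt_{ni}=(t_{nik})_k$ by $\theta_{ni}Z_{ni}=\sum_kf_{t_{nik}}(\xi_k)$. Then $L_{ni}=L_{\bt_{ni}}$, $K(\bt_{ni})=\ln n$ and $\sigma_{ni}=\sigma(\bt_{ni})$. Moreover
\begin{equation}\label{psi}
\psi_n=\prod_k\wh H_{nk},\qquad H_{nk}=H[q_{t_{n1k}},\ldots,q_{t_{ndk}}].
\end{equation}
By compactness, any pointwise limit of $\psi_n$ is the transform of some $H\in\MM$.

Fix $\alpha\in\Delta$ and discard the components with $\alpha_i=0$. Write $\psi_n=\psi_n(\alpha)$, $\bt_n=\sum_i\alpha_i\bt_{ni}$, $L_n=L_{\bt_n}$ and $\sigma_n=\sigma(\bt_n)$. Then
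\begin{equation}\label{mix}
\sum_i\alpha_iL_{ni}=L_n+\ln\psi_n,\qquad -\ln\psi_n=\sum_i\alpha_i\kappa(\bt_{ni})-\kappa(\bt_n).
\end{equation}
Convexity of $\kappa$ gives $(1+\alpha_i)\kappa(\bt_n)\le2\alpha_i\kappa((\bt_{ni}+\bt_n)/2)+\sum_{j\ne i}\alpha_j\kappa(\bt_{nj})$, which means
\begin{equation}\label{gap}
2\alpha_iD(\bt_{ni},\bt_n)\le-\ln\psi_n .
\end{equation}
With $S_n=\prod_i(1+\sigma_{ni})^{\alpha_i}$ and $y_n=x+\ln n-\ln(\sqrt{2\pi}\,\psi_nS_n)$, we get from \eqref{mix}
\begin{equation}\label{exact}
n\pk{\ip\alpha{Y_n}>x}=\sqrt{2\pi}\,\psi_nS_ne^{-x}\cdot e^{y_n}\pk{L_n>y_n}.
\end{equation}
By \eqref{var} and \eqref{gap}, $S_n\le C_\alpha(1+\sigma_n)\sqrt{1-\ln\psi_n}$. Hence Lemma \ref{L3} yields, for every two-piece array,
\begin{equation}\label{upper}
n\pk{\ip\alpha{Y_n}>x}\le C_\alpha e^{-x}\psi_n\sqrt{1-\ln\psi_n}.
\end{equation}

\emph{Sufficiency.} Let $\sigma_{ni}\to\infty$ and let the transforms converge to $\wh H$. We check the hypothesis of Lemma \ref{L4}. If $\wh H(\alpha)=0$, it follows from \eqref{upper}. Let $\wh H(\alpha)>0$. Then \eqref{gap} and \eqref{var}, used in both directions, give $\sigma_n\sim\sigma_{ni}\sim S_n$. We claim that
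\begin{equation}\label{centre}
(K(\bt_n)-\ln n)/\sigma_n\to0 .
\end{equation}
By Markov's inequality $Q_{\bt_n}\{L_{ni}-L_n>R\}\le e^{-R}$. Together with \eqref{mix}, this shows that each $L_{ni}-L_n$ is tight under $Q_{\bt_n}$. The inequality of arithmetic and geometric means gives $Q_{\bt_n}\le\psi_n^{-1}\sum_i\alpha_iQ_{\bt_{ni}}$. Suppose that the ratio in \eqref{centre} has a limit point $\zeta\in(0,\infty]$. Apply the last inequality to the event $\{\min_iL_{ni}>\ln n+z\sigma_n\}$. The normal limits in Lemma \ref{L3} give
\[
1-\Phi(z-\zeta)\le(1-\Phi(z))/\wh H(\alpha),\qquad z\in\R,
\]
which fails for large $z$. Negative limit points are excluded in the same way by the events $\{\max_iL_{ni}<\ln n-z\sigma_n\}$. This proves \eqref{centre}. Consequently $y_n-K(\bt_n)=o(\sigma_n)$, and by Lemma \ref{L3} the right-hand side of \eqref{exact} tends to $\wh H(\alpha)e^{-x}$. The argument also applies along subsequences.

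\emph{Necessity.} Let the array have a limit law $H$ with margins $\Lambda$, and suppose that $\sigma_{ni}$ is bounded along a subsequence. Under $Q_{\bt_{ni}}$ the variable $L_{ni}-\ln n$ has mean zero and bounded variance, so we may assume that it converges in law to some $T$. At continuity points,
\[
n\pk{L_{ni}-\ln n>x}\to U(x):=\E\bigl(e^{-T}1\{T>x\}\bigr),
\]
and $0<U(x)<\infty$ for all sufficiently negative $x$. Convergence to $\Lambda$ is uniform, so $\Lambda(A_nx+B_n)\to e^{-U(x)}$ for some $A_n>0$ and $B_n$. Using two values of $x$, we see that $A_n\to A\ge0$ and $B_n\to B$, both finite. Thus $U(x)=e^{-Ax-B}$, and $T$ has density $Ae^{(1-A)x-B}$ on the whole line. This is impossible, so $\sigma_{ni}\to\infty$.

Finally, let $\wh G$ be a limit point of the transforms \eqref{psi}. By sufficiency, $G$ is a limit law along a subsequence. Since $G$ and $H$ have the same margins, the convergence of types theorem gives $G=H$. Hence the transforms converge to $\wh H$. \QED

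\proofof{Theorem \ref{T2}} Steps 1, 2 and 5 are valid for all two-piece arrays. In Steps 1--4 we assume that a limit law exists, and we pass to subsequences freely.

\emph{Step 1: blocks.} We may assume that all $\sigma_{ni}$ and $D(\bt_{ni},\bt_{nj})$ converge in $[0,\infty]$. Join $i$ and $j$ if the latter limit is finite, and call the connected components blocks. For $i,j$ in different blocks, \eqref{upper} with $\alpha_i=\alpha_j=1/2$ gives $n\pk{Y_{ni}>x,Y_{nj}>x}\to0$ for every $x$. So $n\pk{Y_n\not\le x}$ differs by $o(1)$ from the sum of the same expressions for the blocks.

By convergence of types it is now enough to consider one block, and to show that $\pk{Y_n\le x}^n$ has a limit point of the stated form. By \eqref{var}, either all $\sigma_{ni}$ in the block tend to $\infty$ or all are bounded. We append zero terms so that $k$ runs over all positive integers.

\emph{Step 2: factorization when $\sigma_{ni}\to\infty$.} By the proof of Theorem \ref{T1}, we only have to identify a limit point of \eqref{psi}. Put $h_{nk}=\max_{i,j}h(t_{nik},t_{njk})$. The triangle inequality along paths of the graph gives $\sum_kh_{nk}^2\le C$. Relabel the variables so that $h_{nk}$ decreases in $k$; then $h_{nk}^2\le C/k$. For non-negative numbers $p_i$,
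\[
0\le\sum_i\alpha_ip_i-\prod_ip_i^{\alpha_i}\le C_\alpha\max_{i,j}(\sqrt{p_i}-\sqrt{p_j})^2 .
\]
Indeed, by homogeneity we may take $\max_ip_i=1$, and the middle expression is then bounded and vanishes to second order at $(1,\ldots,1)$. Hence $0\le1-\wh H_{nk}(\alpha)\le C_\alpha h_{nk}^2$.

By a diagonal argument, $H_{nk}\to H_k$ for every $k$, with $H_k$ as in Lemma \ref{L2} $a)$. Fatou's lemma gives
\begin{equation}\label{sum}
\sum_k\bigl(1-\wh H_k(\alpha)\bigr)<\infty,\qquad\alpha\in\Delta .
\end{equation}
Choose $N_n\to\infty$ so slowly that $H_{n1}*\cdots*H_{nN_n}\to H_1*H_2*\cdots$. We may assume that the product of the remaining factors converges to some $H_0$. Since $\sum_{k>N_n}h_{nk}^4\to0$,
\begin{equation}\label{rest}
\wh H_0=\lim_n\exp\Bigl(-\sum_{k>N_n}(1-\wh H_{nk})\Bigr)>0 .
\end{equation}
The limit law of the block is $H_0*H_1*H_2*\cdots$.

\emph{Step 3: the factors of a half-skew array.} Now $|u|=|v|$ for all parameters. Case (B) gives a normal factor. Case (C) gives symmetric Laplace densities, hence an exponential factor. In case (A) the parameters are positive multiples of $(1,-1)$, $(-1,1)$ or $(1,1)$, so $\omega_i$ equals $1$, $0$ or $1/2$. If the $\omega_i$ are equal, the coin has transform $1$ and can be dropped. If $\omega_i\ne\omega_j$, its transform at $\alpha_i=\alpha_j=1/2$ is at most $2^{-1/2}$. By \eqref{sum} only finitely many coins remain, and their product is a cube law. The other factors have positive transforms, whose product is positive by \eqref{sum}.

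If all components use $|\xi_k|$, then all $\omega_i=1/2$. If all use $\xi_k$, then $\omega_i\in\{0,1\}$, and the $\omega_i$ agree along edges because $D$ is bounded there. In both situations the coin is dropped. In particular, a skew array has no cube law, and its normal factors are pure.

It remains to identify $H_0$. For $k>N_n$ put $R_{ik}=q_{t_{nik}}/q_{t_{n1k}}-1$. Under $Q_{t_{n1k}}$ this has mean zero, and by Lemma \ref{L2} $b)$ its third absolute moment is at most $Ch_{nk}^3$ for large $n$. For all numbers $R_i\ge-1$,
\[
\prod_i(1+R_i)^{\alpha_i}=1+\sum_i\alpha_iR_i-\frac14\sum_{i,j}\alpha_i\alpha_j(R_i-R_j)^2+O\Bigl(\sum_i|R_i|^3\Bigr).
\]
The matrices $(\sum_{k>N_n}\E_{t_{n1k}}R_{ik}R_{jk})_{i,j}$ are bounded, so we may assume that they converge to the Gram matrix of some $z_1,\ldots,z_d\in\R^d$. Since $\sum_{k>N_n}h_{nk}^3\to0$, \eqref{rest} becomes
\[
\wh H_0(\alpha)=\exp\Bigl(-\frac14\sum_{i,j}\alpha_i\alpha_j|z_i-z_j|^2\Bigr).
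\]
This is the transform of the product of the pure normal factors with $p_i(x)=\varphi(x-z_{il})$, $l\le d$. We have obtained \eqref{prod}.

\emph{Step 4: bounded $\sigma_{ni}$ in a half-skew array.} Write $f_{t_{nik}}=c_{nik}g_{nik}$, and relabel so that $\max_i|c_{nik}|$ decreases in $k$. By Lemma \ref{L1} $a)$, $\sum_k\min(c_{nik}^2,1)\le C$ and case (A) of Lemma \ref{L2} is excluded. So there is a finite $r\ge0$ such that case (C) holds for $k\le r$ and case (B) for $k>r$. Moreover $\sum_{k>r}c_{nik}^2\le C$. We may assume that for each $k>r$ the $c_{nik}$ converge and the $g_{nik}$ are eventually constant in $n$. Put
\[
V_{ni}=\sum_{k>r}c_{nik}\bigl(g_{nik}(\xi_k)-\E g_{nik}(\xi_k)\bigr).
\]
This is a centred function of the $\xi_k$ with bounded Lipschitz constant, so $1\le\E e^{zV_{ni}}\le e^{Cz^2}$ for real $z$. If $N_n\to\infty$ slowly, the part with $k\le N_n$ converges in $L^2$. The other part is independent of it and has uniformly small coefficients, so along a subsequence it is asymptotically normal by Lyapunov's theorem. Hence $V_n$ converges in law to a vector $V$ as in \eqref{bdry}, which can be taken pure for a skew array.

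Next, with a deterministic $O(1)$,
\[
L_{ni}=V_{ni}-\sum_{k\le r}|c_{nik}||\xi_k|+\sum_{k\le r}\ln|c_{nik}|+O(1).
\]
The first two terms have bounded means under $Q_{\bt_{ni}}$. Therefore $\sum_{k\le r}\ln|c_{nik}|=\ln n+O(1)$, and in particular $r\ge1$. Using (C), we can choose $\lambda_{nk}\to\infty$ such that $\prod_{k\le r}\lambda_{nk}=n(2/\pi)^{r/2}$ and the matrices $A_n=(|c_{nik}|/\lambda_{nk})$ converge to a matrix $A$ with positive entries. Up to a bounded shift, which we may assume convergent and remove, $Y_n=V_n-A_n(\lambda_{nk}|\xi_k|)_{k\le r}$. Consequently
\begin{equation}\label{bconv}
n\pk{Y_n\not\le x}=\int_{(0,\infty)^r}\pk{V_n-A_ns\not\le x}\,e^{-\sum_ks_k^2/(2\lambda_{nk}^2)}\,ds\to\int_{(0,\infty)^r}\pk{V-As\not\le x}\,ds .
\end{equation}
Here the integrands converge for almost every $s$, and the exponential moments of $V_n$ provide an integrable bound. This is a boundary law.

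\emph{Step 5: construction of arrays.} Fix one of the three classes of arrays. Let $\mathcal K$ be the closure in $\MM$ of the set of finite products of laws $H[q_{t_1},\ldots,q_{t_d}]$ with parameters allowed in that class. It is closed under countable products.

Every $H\in\mathcal K$ is a limit law. To see this, choose allowed parameters $\bt_{ni}$ whose product laws tend to $H$. By repeating terms of the sequence we can ensure that $K(\bt_{ni})\le(\ln n)^{1/4}$ for large $n$. With a further $N(0,1)$ variable $\xi_0$, put
\[
Z_{ni}=\sqrt{2(\ln n-K(\bt_{ni}))}\;\xi_0+\sum_kf_{t_{nik}}(\xi_k).
\]
Then $\theta_{ni}=1$ and $\sigma_{ni}\to\infty$. The coefficients of $\xi_0$ differ from each other by $o(1)$, so $\psi_n\to\wh H$, and Theorem \ref{T1} applies.

For half-skew arrays $\mathcal K$ contains the normal factors, and for skew arrays the pure ones. In both cases it contains the exponential factors: take $t_i=-Nc_i(1,1)$ and let $N\to\infty$. For half-skew arrays it contains the coins with $\omega_i\in\{1,0,1/2\}$, hence the cube laws: take $t_i=N(1,-1)$, $N(-1,1)$ or $N(1,1)$.

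A boundary law is obtained from \eqref{bconv} with $A_n=A$, $\lambda_{nk}=n^{1/r}\sqrt{2/\pi}$, and $V_n$ the $n$th partial sum of $V$ written in the variables $\xi_{r+1},\xi_{r+2},\ldots$. Independent blocks are obtained from disjoint sets of variables. \QED

\proofof{Corollary \ref{C1}} For $\alpha_1,\alpha_2>0$ we have $\wh{G_{a,b}}(\alpha)=a^{\alpha_1}b^{\alpha_2}\wh G(\alpha)$. The assumption on $G$ says that $\wh G$ tends to $1$ at both endpoints of $\Delta$.

Suppose that $G_{a,b}$ is a half-skew limit law. It has dependent Gumbel margins, so it equals $H_{\rm cube}*G'$ with $G'=H_1*H_2*\cdots$ as in \eqref{prod}. Each $1-\wh H_k$ is continuous, concave and non-negative on $\Delta$, and so is at most $2(1-\wh H_k(1/2,1/2))$. These bounds are summable, hence $\wh{G'}$ also tends to $1$ at the endpoints. Further,
\[
\wh H_{\rm cube}(\alpha)=\Bigl(\frac{|F_1\cap F_2|}{|F_1|}\Bigr)^{\alpha_1}\Bigl(\frac{|F_1\cap F_2|}{|F_2|}\Bigr)^{\alpha_2},\qquad\alpha_1,\alpha_2>0 .
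\]
Letting $\alpha$ tend to the endpoints, we find that $a$ and $b$ equal these two ratios, and then $G=G'$. The ratios are powers of $1/2$ because $F_1\cap F_2$ is a face, and $G'$ is a limit law by Theorem \ref{T2}.

Conversely, $F_1=\{-1,1\}^j\times\{1\}^l$ and $F_2=\{1\}^j\times\{-1,1\}^l$ give $a=2^{-j}$ and $b=2^{-l}$. For skew arrays the argument is the same without the cube law. \QED

\proofof{Theorem \ref{T3}} $a)$ If $G\in\MM$ and $r>0$, then $\exp(-r(1-\wh G))$ is a transform. Indeed, it is a Poisson mixture of powers of $\wh G$, and mixtures are realized on disjoint unions of measure spaces.

Let $H$ be a limit law with margins $\Lambda$. By Theorem \ref{T1} all $\sigma_{ni}\to\infty$, so Steps 1 and 2 above apply. In each block $H_0$ is divisible, by \eqref{rest} and compactness, and the $H_k$ are products of coins and two-piece factors. The law with independent blocks having these divisible dfs is again divisible. Extend every other factor to all $d$ components by giving the components outside its block one and the same of its densities. Comparing transforms, we see that the product of all these laws is $H$.

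Conversely, we show that the stated laws lie in the set $\mathcal K$ of Step 5. The two-piece factors arise as in cases (B) and (C). For a coin with all $\omega_i\in(0,1)$, take $t_i=(N,v_i)$ with $Q_{t_i}(0,\infty)=\omega_i$. Then $v_i-N\to0$ as $N\to\infty$, and (A) gives the coin. The other coins are limits of these.

If $H_0$ is divisible, then $\wh H_0=\lim_{r\to\infty}\exp(-r(1-\wh H_0^{\,1/r}))$. So it suffices to treat $\exp(-r(1-\wh G))$, and by approximation we may assume that the densities of $G$ live on a finite set. This transform is then a finite product of terms $\exp(\prod_i\nu_i^{\alpha_i}-\sum_i\alpha_i\nu_i)$ with $\nu_i\ge0$. Such a term is the limit of the $N$th power of the transform of the coin with $\omega_i=\nu_i/N$.

$b)$ Apply Step 2 to the components in $J$, which form one block. In each $H_k$, the support of each density is one of two fixed sets, corresponding to the two signs, or their union. These supports meet pairwise, so they have a common part, and $\wh H_k>0$ everywhere. By \eqref{sum} and \eqref{rest} the whole product has a positive transform. Hence $\int\min_{i\in J}p_i>0$. \QED

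\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $M(z)=\int_0^\infty e^{zx}\varphi(x)\,dx$, and let $X_u$ have density $e^{ux}\varphi(x)/M(u)$ on $(0,\infty)$. Under $Q_t$, the function $f_t$ is distributed as $uX_u$ with probability $\omega=M(u)/(M(u)+M(v))$, and as $vX_v$ otherwise. Also, the density of $|x|$ under $Q_t$ is at most twice that of $X_w$.

\proofof{Lemma \ref{L1}} We prove $a)$--$c)$ separately for bounded and for large $w^+$.

$(i)$ Let $w\le W$, where $W$ is arbitrary and the constants may depend on it. The variables $T_u=\max(1,|u|)X_u$, $u\le W$, have densities at most $Ce^{-x}$. For $u\le-1$ this holds because the density is proportional to $e^{-x-x^2/(2u^2)}$. So their moments are bounded, their variances are bounded below, and
\[
|\E e^{\ii\tau T_u}|=\max_y\E\cos(\tau T_u-y)\le1-c_0\min(\tau^2,1).
\]
For the last bound, fix $R$ with $\pk{T_u>R}\le1/4$. For $\tau\ne0$, the set of $x\in[0,R]$ with $\tau x-y$ within $\eta\min(|\tau|,1)$ of $2\pi\mathbb Z$ has length $O(\eta)$, and so has probability at most $1/4$ for small $\eta$.

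Put $S=\omega\min(u^2,1)+(1-\omega)\min(v^2,1)$. Since $|u|X_u=\min(|u|,1)T_u$, conditioning on the sign gives
\begin{equation}\label{mom}
s(t)^2\ge c_0S,\qquad \E_t|f_t|^p\le CS\quad(p=2,3,4),\qquad|\E_te^{\ii\tau f_t}|\le1-c_0S\min(\tau^2,1).
\end{equation}
Thus $s(t)^2$ is comparable to $S\le1$. This gives $a)$ and $b)$, and Taylor's formula gives $c)$.

$(ii)$ Let $w>W$, with $W$ a large absolute constant. From $M(z)+M(-z)=e^{z^2/2}$ we get
\begin{equation}\label{M}
|M(zu)-e^{z^2(u^+)^2/2}|\le3/2,\qquad\operatorname{Re}z\ge0,\ u\in\R .
\end{equation}
On the disc $|z-1|\le1/4$ we have $\operatorname{Re}z^2\ge1/2$ and $|\arg z^2|\le\pi/4$. There, with $B=(w^2-(\min(u,v)^+)^2)/2\ge0$,
\[
M(zu)+M(zv)=e^{z^2w^2/2}\bigl(1+e^{-z^2B}+O(e^{-w^2/4})\bigr).
\]
Since $\operatorname{Re}e^{-z^2B}\ge-e^{-\pi/2}$, the bracket is bounded and has real part at least $1/2$. So $\ln(M(zu)+M(zv))=z^2w^2/2+\chi(z)$, where $\chi$ is analytic, uniformly bounded, and real on the real axis. By Cauchy's estimates $\chi''$ and $\chi'''$ are uniformly bounded on $|z-1|\le1/8$. This gives $s(t)^2=w^2+\chi''(1)$, hence $a)$ and $c)$, and also $b)$ for $|\tau|\le1/8$. For $|\tau|>1/8$, \eqref{M} and $M(w)\ge e^{w^2/2}/2$ give $|\E_te^{\ii\tau f_t}|\le10e^{-w^2/128}$, which completes $b)$.

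For $d)$ write $f,q,s,\kappa,w$ for the objects belonging to $t$, use primes for $t'$, and put $D=D(t,t')$. For $w\ge0$ the density of $X_w$ is at most $2\varphi(x-w)$, and for $w<0$ the variable $X_w$ is stochastically smaller than $X_0$. Hence
\begin{equation}\label{conc}
Q_t\bigl\{\bigl||x|-w^+\bigr|\ge y\bigr\}\le Ce^{-y^2/2},\qquad y\ge0 .
\end{equation}
For $y=|w^+-w'^+|/2$ these events for $t$ and $t'$ cover $\R$. The Cauchy-Schwarz inequality then gives $e^{-D}\le Ce^{-y^2/4}$, that is,
\begin{equation}\label{ww}
(w^+-w'^+)^2\le C(1+D).
\end{equation}
By $a)$ it follows that $s'^2\le(1+\eps/2)s^2+C_\eps(1+D)$. This proves $d)$ if $D\ge1$ or $s^2\ge2C_\eps/\eps$.

In the remaining case $D<1$, and $w,w'$ are bounded above in terms of $\eps$, so \eqref{mom} holds for both $t$ and $t'$. The set where one of $|f|$, $|f'|$, $|\ln(q'/q)|$ exceeds $R$ contributes $O(1/R)$ to $\int\sqrt{qq'}\ge1/e$. Hence all three are bounded by a constant at some point, and $|\kappa-\kappa'|\le C$. Put $\bar f=f-\E_tf$ and $\bar f'=\bar f+\ln(q'/q)$. These differ from $f$ and $f'$ by bounded constants, and $\|\sqrt q\bar f\|_2=s$, $\|\sqrt{q'}\bar f'\|_2\ge s'$. Where $q\ge q'$,
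\[
|\sqrt{q'}\bar f'-\sqrt q\bar f|=\bigl|(\sqrt{q'}-\sqrt q)\bar f+\sqrt{q'}\ln(q'/q)\bigr|\le(\sqrt q-\sqrt{q'})(|\bar f|+2),
\]
and the symmetric bound with $\bar f'$ holds where $q'>q$. So for every $R>0$,
\[
|\sqrt{q'}\bar f'-\sqrt q\bar f|\le(R+C)|\sqrt q-\sqrt{q'}|+\sqrt q\,|f|1\{|f|>R\}+\sqrt{q'}\,|f'|1\{|f'|>R\}.
\]
Taking $L^2$ norms and using \eqref{mom} with $p=4$, we get $s'-s\le(R+C)\sqrt{2D}+C(s+s')/R$. Choosing $R$ large and squaring proves $d)$. \QED

\proofof{Lemma \ref{L2}} $a)$ By \eqref{ww}, along a subsequence either all $w_{ni}\to\infty$ with bounded differences, or all $w_{ni}$ are bounded above. In the second case $\ln|x|+\ln\max(1,|w_{ni}|)$ is tight under $Q_{t_{ni}}$, by the bound on the density of $T_w$. The ratios $\max(1,|w_{ni}|)/\max(1,|w_{nj}|)$ must then be bounded along edges, since otherwise the two laws would become singular. This leaves the cases (A)--(C).

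In (B) the densities converge in $L^1$ by Scheff\'e's lemma, and in (C) they do so after the substitution $x\mapsto|w_{n1}|x$. In (A) write $t_{ni}=(u_{ni},v_{ni})$. If $\omega_i>0$, then $M(u_{ni})\ge c_0M(w_{ni})$, which forces $w_{ni}-u_{ni}\to0$. Likewise $w_{ni}-v_{ni}\to0$ if $\omega_i<1$. So the law of $(\operatorname{sign}x,|x|-w_{n1})$ converges in total variation to the product of a two-point law and $N(z_i,1)$. A common invertible substitution does not change $H[p_1,\ldots,p_d]$, and the claim follows.

$b)$ Otherwise there are $t_n\ne t_n'$ with $h_n=h(t_n,t_n')\to0$ and $h_n^{-3}\,\E_{t_n}|q_{t_n'}/q_{t_n}-1|^3\to\infty$. Apply $a)$ with $d=2$. The two limiting densities coincide, and we define $\eta_n\to0$ and $T_n$ as follows.

In (A), $f_{t_n}=w_ng$ and $f_{t_n'}=w_n'g$ eventually, with the same $g(x)\in\{x,-x,|x|\}$. Put $\eta_n=w_n'-w_n$ and $T_n=g-w_n$. In (B), $t_n$ and $t_n'$ have the same finite limit. Put $\eta_n=|t_n'-t_n|$ and $T_n=(f_{t_n'}-f_{t_n})/\eta_n$. In (C), $f_{t_n}=w_n|x|$ and $f_{t_n'}=w_n'|x|$. Put $\eta_n=w_n'/w_n-1$ and $T_n=w_n|x|$.

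In each case $q_{t_n'}/q_{t_n}=e^{\eta_nT_n}/\E_{t_n}e^{\eta_nT_n}$. Moreover $\E_{t_n}e^{|T_n|/2}$ is bounded, by \eqref{conc} in (A) and by the density bound in $(i)$ otherwise. The variance of $T_n$ is bounded below, since every limit point of its law is non-degenerate. Taylor expansion gives $\E_{t_n}|q_{t_n'}/q_{t_n}-1|^3=O(|\eta_n|^3)$ and $h_n^2\sim\eta_n^2\operatorname{Var}(T_n)/4$, a contradiction. \QED

\proofof{Lemma \ref{L3}} Let $\phi$ be the characteristic function of $L_\bt-K(\bt)$ under $Q_\bt$. By Lemma \ref{L1} $c)$, $\phi(\tau/\sigma)\to e^{-\tau^2/2}$ as $\sigma\to\infty$, which is the normal limit. By Lemma \ref{L1} $b)$, $|\phi(\tau/\sigma)|\le e^{-c_0\tau^2/R^2}$ for $|\tau|\le R\sigma$ and $R\ge1$.

Let $g$ be continuous and integrable, with $\tilde g(\tau)=\int e^{-\ii\tau x}g(x)\,dx$ supported in $[-R,R]$. Then
\[
\sigma\int g(L_\bt-y)\,dQ_\bt=\frac1{2\pi}\int\tilde g(\tau/\sigma)\,\phi(\tau/\sigma)\,e^{\ii\tau(K(\bt)-y)/\sigma}\,d\tau .
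\]
The right-hand side is bounded by a constant depending only on $g$. By dominated convergence it equals $\varphi((y-K(\bt))/\sigma)\int g+o(1)$ as $\sigma\to\infty$, uniformly in $y$.

Now $e^y\pk{L_\bt>y}=\int g_0(L_\bt-y)\,dQ_\bt\le1$, where $g_0(x)=e^{-x}1\{x>0\}$. The function $g_0$ lies between two functions $g$ of the above kind whose integrals are arbitrarily close \cite{GV}. Both tail estimates follow. \QED

\proofof{Lemma \ref{L4}} Let $H=H[p_1,\ldots,p_d]$. The hypothesis passes to subvectors, so by inclusion-exclusion it suffices to show that
\begin{equation}\label{orth}
n\pk{Y_{ni}>x_i\text{ for all }i}\to\int\min_ie^{-x_i}p_i .
\end{equation}
Let $\mu_n=n\pk{Y_n\in\cdot}$. For Borel sets $B\subset\R^d$ put
\[
\mu(B)=\int_\R e^{-r}\int_{\{\min_ip_i>0\}}1\{(r+\ln p_i)_{i\le d}\in B\}\;dr .
\]
The $\mu$-measure of the orthant in \eqref{orth} is the right-hand side of \eqref{orth}, and its boundary is $\mu$-null. For $\alpha$ in the relative interior of $\Delta$ we have $\mu\{\ip\alpha y>x\}=\wh H(\alpha)e^{-x}$. The hypothesis gives $\limsup_n\mu_n\{\max_iy_i>R\}\le de^{-R}$ for all $R$. So it is enough to show that every vague limit point $\mu'$ of $\mu_n$ on $\R^d$ equals $\mu$.

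Both $\mu$ and $\mu'$ give $\{\max_iy_i>R\}$ mass at most $de^{-R}$. On a half-space $\{\ip\alpha y\ge x\}$ we have $|y|\le C(1+(\max_iy_i)^+)$, locally uniformly in $x$ and in interior $\alpha$. Therefore both measures have a finite exponential moment of $|y|$ on such a half-space, and no mass of $\mu_n$ escapes to infinity within it. With $\nu=\mu'-\mu$ we conclude that
\[
\int g(\ip\alpha y)\,\nu(dy)=0\qquad\text{for all }g\in C_c^\infty(\R)\text{ and all interior }\alpha .
\]
Let $\bar y=\sum_iy_i/d$, and let $\zeta\in\R^d$ satisfy $\sum_i\zeta_i=0$. Differentiating $p$ times at the centre of $\Delta$ in the direction $\zeta$ gives $\int g^{(p)}(\bar y)\ip\zeta y^p\,\nu(dy)=0$. So the image of $\ip\zeta y^p\,\nu(dy)$ under $y\mapsto\bar y$ has vanishing $p$th derivative, and hence a polynomial density. Its total variation on $(0,\infty)$ is finite, so it is zero.

Consequently, for each $x$, the restrictions of $\mu$ and $\mu'$ to $\{\bar y>x\}$ give the same moments to every $\ip\zeta y$. Because they have exponential moments, they give the same distribution to $(y_i-\bar y)_{i\le d}$. As $x$ is arbitrary, $\mu'=\mu$. \QED

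\end{document}
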